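# Ontology Calls Needed to Find Certified Unfounded Sets of Disjunctive Hybrid MKNF Knowledge Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for hybrid MKNF knowledge bases prune their search with unfounded sets. Killen and You showed that recognizing unfounded atoms is coNP-hard and gave a polynomial approximation. We determine how far that approximation can be improved when the ontology is accessed only through entailment calls. An unfounded set is *$s$-certified* if $s$ entailment answers per atom suffice to verify it. Consider ground knowledge bases with $n$ **K**-atoms and at most $h$ atoms per rule head, let $\eta=\min(h,s)$, and fix $\varepsilon>0$. Computing an unfounded set that contains every $s$-certified one takes $n^{\Theta(\sqrt{\eta s\log(2s/\eta)})}$ calls if $\eta s\le n^{1-\varepsilon}$, and $2^{\Theta(\sqrt{n\log s})}$ calls if $\eta s\ge n^{1+\varepsilon}$ and $s\le 2^n$. For small $s$, disjunction thus raises the exponent from order $\sqrt{s\log s}$ to order $s$. The lower bounds need no complexity assumption and hold for randomized algorithms and polynomial-size Horn ontologies.

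## 1 Introduction

Hybrid MKNF knowledge bases, introduced by Motik and Rosati [16] on top of Lifschitz's logic of minimal knowledge and negation as failure [14], join nonmonotonic rules with an ontology. Ji et al. [10] defined unfounded sets for the normal case and used them for propagation in a DPLL-based solver. Killen and You [11] extended this work to disjunctive rules. They proved that recognizing unfounded atoms is coNP-hard even when entailment is polynomial, and they approximated the greatest unfounded set with a polynomial operator.

That operator consults the ontology only by asking whether a set of atoms entails an atom. It misses some atoms whose unfoundedness follows from just two such answers. A natural goal for a better operator is to find every atom whose unfoundedness follows from $s$ answers. The coNP-hardness result does not say how many calls this requires.

In this work, we determine the number up to a constant factor in the exponent, outside one transitional range. Let $n$ be the number of **K**-atoms, let $h$ bound the size of rule heads, and put $\eta=\min(h,s)$. For fixed $\varepsilon>0$ and $s\le2^n$, the number of calls is

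$$n^{\Theta\left(\sqrt{\eta s\log(2s/\eta)}\right)}\ \text{ if }\eta s\le n^{1-\varepsilon},\qquad 2^{\Theta\left(\sqrt{n\log s}\right)}\ \text{ if }\eta s\ge n^{1+\varepsilon}.$$

Three consequences stand out. First, for each fixed $s$ the approximation of [11] has an improvement that runs in polynomial time whenever entailment does. With unrestricted heads it makes $O(n^{s+3})$ calls, and $n^{s-1-o(1)}$ calls are necessary. Second, for normal knowledge bases the exponent is only of order $\sqrt{s\log s}$, and the formula gives the price of every intermediate head size. Finally, each atom found by the operator of [11] can be verified with $n+1$ answers. Yet with unrestricted heads, finding all atoms that can be so verified takes $2^{\Theta(\sqrt{n\log n})}$ calls.

These bounds count calls. The lower bounds do not apply to algorithms that inspect the axioms of the ontology, and two of our three algorithms may spend exponential time between calls.

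Section 2 fixes notation. Section 3 introduces certified unfounded sets and studies their structure. Section 4 proves the lower and upper bounds, and Section 5 applies them to solvers. Section 6 discusses related work, and Section 7 concludes.

## 2 Preliminaries

A knowledge base $\mathcal K=(\mathcal O,\mathcal P)$ consists of an ontology $\mathcal O$ and a finite set $\mathcal P$ of ground rules

$$\mathbf Ka_1,\dots,\mathbf Ka_i\leftarrow \mathbf Ka_{i+1},\dots,\mathbf Ka_j,\mathbf{not}\,a_{j+1},\dots,\mathbf{not}\,a_l .$$

We identify $\mathbf Ka$ with $a$ and write $head(r)$, $body^+(r)$ and $body^-(r)$ for the three sets of atoms in a rule $r$. The knowledge base is *normal* if every head has one atom. Let $\mathsf{KA}$ be the set of atoms in $\mathcal P$, none of which is an equality. For $S\subseteq\mathsf{KA}$, the theory $\mathsf{OB}_S$ consists of $\mathcal O$ and the atoms of $S$. As in [11], propositional theories over ground atoms are allowed as ontologies. We write $\log$ for $\log_2$.

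Fix a partial partition $(T,F)$, that is, two disjoint subsets of $\mathsf{KA}$. A set $S$ is *feasible* if $\mathsf{OB}_S$ entails neither $\bot$ nor an atom of $F$. We assume that $(T,F)$ is *dependable*, meaning that $T$ is feasible. An MKNF model *extends* $(T,F)$ if it satisfies $\mathbf Ka$ for all $a\in T$ and for no $a\in F$.

**Definition 2.1** ([11]). Let $X\subseteq \mathsf{KA}$. The following notions are relative to $X$.

1. A rule $r$ is *available* if $body^+(r)\cap(F\cup X)$, $body^-(r)\cap T$ and $head(r)\cap T$ are all empty.
2. A set $H$ is *selectable* if it is obtained by picking at most one head atom from each available rule. Such a choice is called a *head-cut*.
3. A *support* of an atom $x$ is a selectable $H$ such that $T\cup H$ is feasible and $\mathsf{OB}_{T\cup H}\models x$.

The set $X$ is *unfounded* if none of its atoms has a support relative to $X$.

The printed definition in [11] omits $T$ from the entailment in item 3, while the proofs there and the definition in [10] include it. Our lower bounds use $T=\emptyset$, where the two readings agree.

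There is a greatest unfounded set $U(T,F)$, and its atoms are false in every MKNF model extending $(T,F)$ [11, Propositions 3.1 and 3.2]. The approximation of [11] is $\mathsf{KA}\setminus Atmost(T,F)$. Here $Atmost(T,F)$ is the least set $A\supseteq T$ that contains

- every atom of $\mathsf{KA}$ entailed by $\mathsf{OB}_A$, and
- every head atom $a$ of a rule available relative to $\mathsf{KA}\setminus A$ such that $\mathsf{OB}_{T\cup\{a\}}$ entails no atom of $F$.

We use two facts about matroids. The partial transversals of a finite family of sets are the independent sets of a matroid [5]. By Rado's theorem [17], a finite family of subsets of a matroid has distinct representatives forming an independent set if and only if, for every $j$, the union of any $j$ members has rank at least $j$.

## 3 Certified Unfounded Sets

A *call* asks whether $\mathsf{OB}_S\models b$, where $S\subseteq\mathsf{KA}$ and $b\in\mathsf{KA}\cup\{\bot\}$. An *answer* is a call together with its outcome.

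**Definition 3.1.** A *certificate* for $x$ relative to $X$ is a set of answers given by $\mathcal O$ such that $x$ has no support relative to $X$ under any ontology giving those answers. A set $X$ is *$s$-certified* if each $x\in X$ has a certificate of at most $s$ answers relative to $X$.

Every certified set is unfounded. The definition places no restriction on how the answers are used.

**Example 1.** Let $\mathcal P=\{\mathbf Ka,\mathbf Kb\leftarrow;\ \mathbf Kc\leftarrow\mathbf Kc\}$, $\mathcal O=\{(a\wedge b)\supset c\}$ and $T=F=\emptyset$, as in [11, Example 6]. Then $c\in Atmost(T,F)$, so the approximation misses $c$. The two answers $\mathsf{OB}_{\{a\}}\not\models c$ and $\mathsf{OB}_{\{b\}}\not\models c$ show that $\{c\}$ is 2-certified.

**Proposition 3.1.** There is a greatest $s$-certified set $U^s(T,F)$. If $|\mathsf{KA}|=n$, then $\mathsf{KA}\setminus Atmost(T,F)\subseteq U^{n+1}(T,F)$ and $U^{2^n}(T,F)=U(T,F)$.

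*Proof.* Enlarging $X$ can only make rules unavailable, so a certificate relative to $X$ is also one relative to any superset. Hence $s$-certified sets are closed under union.

Let $A=Atmost(T,F)$ and $x\in X=\mathsf{KA}\setminus A$. For each $a\notin A$ in the head of an available rule, there is an answer $\mathsf{OB}_{T\cup\{a\}}\models b$ with $b\in F$. These answers confine supports to $A$, and the answer $\mathsf{OB}_A\not\models x$ excludes supports inside $A$.

For the last claim, let $x\in X=U(T,F)$. For each selectable set, one answer shows that it is not a support of $x$. ∎

**Definition 3.2.** $Q_h(n,s)$ is the least worst-case number of calls made by a randomized algorithm with the following behaviour. It receives $\mathcal P$ and $(T,F)$, where $|\mathsf{KA}|\le n$ and heads have at most $h$ atoms. It accesses $\mathcal O$ only through calls. For every $\mathcal O$ that makes $(T,F)$ dependable, it outputs an unfounded set containing $U^s(T,F)$ with probability at least $2/3$.

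We next translate certificates into clauses. Fix $X$ and $x\in X$. Atoms of $F$ never have supports, so assume $x\notin F$. Let $E$ be the set of atoms outside $F$ that occur in heads of available rules, and let $V=\mathsf{KA}\setminus(T\cup F\cup\{x\})$.

A *candidate* is a pair $(H,B)$ with $H$ selectable and $T\cup H\cup\{x\}\subseteq B\subseteq\mathsf{KA}\setminus F$. We view it as an assignment to at most $2n$ variables: $y_a$ says $a\in H$, for $a\in E$, and $z_a$ says $a\in B$, for $a\in V$. The following clauses are called *valid*.

- The *$y$-clause* $\bigvee_{a\in C}y_a$, whenever $C\subseteq E$ and $\mathsf{OB}_{T\cup(E\setminus C)}\not\models x$.
- The *$z$-clause* $z_b\vee\bigvee_{a\in S}\neg z_a$, whenever $S\subseteq V$, $b\in V\cup F\cup\{\bot\}$ and $\mathsf{OB}_{T\cup\{x\}\cup S}\models b$. The literal $z_b$ is omitted if $b\notin V$.

If $H$ is a support of $x$ and $B$ is the set of atoms entailed by $\mathsf{OB}_{T\cup H}$, we call $(H,B)$ *genuine*. A genuine pair is a candidate and satisfies every valid clause.

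A partial assignment is *refuted* if it falsifies a valid clause. This can be decided with $n+2$ calls. By monotonicity it suffices to take $C=\{a: y_a\text{ is false}\}$ and $S=\{a:z_a\text{ is true}\}$ and to try each possible $b$.

**Lemma 3.1.** If $x$ has a certificate of at most $s$ answers, then there is a set $\Phi$ of at most $s$ valid clauses that no candidate satisfies.

*Proof.* Consider a positive answer $\mathsf{OB}_S\models b$ in the certificate. If $S$ meets $F$ or $b\in T\cup\{x\}$, then the set $B$ of every candidate satisfies $\bigwedge S\supset b$. Otherwise put the $z$-clause for $S\cap V$ and $b$ into $\Phi$.

For a negative answer $\mathsf{OB}_S\not\models b$, let $Y$ be the set of atoms of $\mathsf{KA}$ entailed by $\mathsf{OB}_S$. If $T\subseteq Y$ and $x\notin Y$, put the $y$-clause for $E\setminus Y$ into $\Phi$. All these clauses are valid.

Suppose a candidate $(H,B)$ satisfies $\Phi$. Let $\mathcal O'$ consist of the implications $\bigwedge S\supset b$ for the positive answers, together with $\bigwedge(T\cup H)\supset x$. Clearly $\mathcal O'$ gives the positive answers.

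Each set $Y$ above is consistent and closed under $\mathcal O$, so it satisfies the implications for the positive answers. It also satisfies the last implication, since otherwise $T\cup H\subseteq Y$ and $x\notin Y$, and $H$ would violate the clause for $E\setminus Y$. Thus $Y$ is a countermodel showing that $\mathcal O'$ gives the corresponding negative answer.

Finally, $B$ satisfies $\mathcal O'$, contains $T\cup H$ and avoids $F$. So $H$ is a support of $x$ under $\mathcal O'$, a contradiction. ∎

Short heads limit the number of atoms that $\Phi$ needs. The proof adapts the matching argument for Tarsi's lemma on minimally unsatisfiable formulas [1].

**Lemma 3.2.** If heads have at most $h$ atoms, the set $\Phi$ of Lemma 3.1 can be chosen to mention at most $hs$ atoms.

*Proof.* Choose $\Phi$ inclusion-minimal. It is nonempty because $(\emptyset,T\cup\{x\})$ is a candidate. Consider the family consisting of the heads of the available rules and a singleton for each atom in no such head. Its partial transversals form a matroid, in which a subset of $E$ is independent exactly when it is selectable.

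For $J\subseteq\Phi$, let $A_J$ be the set of atoms mentioned in $J$. Take a largest $J$ with $\operatorname{rank}(A_J)<|J|$, or $J=\emptyset$ if there is none. Suppose $J\ne\Phi$. Every nonempty $J'\subseteq\Phi\setminus J$ satisfies

$$\operatorname{rank}(A_{J\cup J'})\ge|J|+|J'|\ge\operatorname{rank}(A_J)+|J'|.$$

By Rado's theorem, the clauses outside $J$ have distinct representative atoms outside $A_J$ that are independent in the matroid contracted by $A_J$.

By minimality, some candidate $(H,B)$ satisfies $J$, and we may shrink $H$ to $H\cap A_J$. Add the representative of each remaining $y$-clause to $H$ and $B$. Add the representative of each remaining $z$-clause to $B$, or remove it from $B$, so as to satisfy that clause. The set $H$ stays independent and contained in $B$, and nothing changes on $A_J$. We obtain a candidate satisfying $\Phi$, a contradiction.

Hence $\operatorname{rank}(A_\Phi)<s$. Take a maximum matching of atoms of $A_\Phi$ to members of the family. Every atom of $A_\Phi$ lies in a matched member, or the matching could be extended. Therefore $|A_\Phi|\le hs$. ∎

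## 4 Computing Certified Unfounded Sets

We first prove a general lower bound and then give three algorithms. The lower bound hides a small covering design inside a large program.

**Definition 4.1.** Let $c\ge2$. A *$(w,c,u)$-pattern* is a family $\mathcal D$ of subsets of a grid with $w$ rows and $c$ columns such that

1. each member has $u$ elements, lying in distinct rows, and
2. every set with at most one element per row is disjoint from some member.

**Example 2.** The columns of an $(s-1)\times s$ grid form an $(s-1,s,s-1)$-pattern with $s$ members. We call it the *column pattern*.

For the *block pattern*, let $c$ be even and divide $w=cd$ rows into $2d$ blocks of $c/2$ rows. For each column and each choice of $d$ blocks, take the part of that column lying in those blocks. A set with at most one element per row has at most $d$ elements in some column, so it avoids $d$ blocks in that column. This gives a $(cd,c,cd/2)$-pattern with at most $c4^d$ members.

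**Proposition 4.1.** Let $\mathcal D$ be a $(w,c,u)$-pattern, let $m\ge w$ be an integer with $4mc+2\le n$, and let $0<\rho<1$. Suppose that $s\ge|\mathcal D|+9wc/h$, or that $h\ge c$ and $s\ge|\mathcal D|$. Then

$$Q_h(n,s)\ \ge\ \frac1{3\left(|\mathcal D|\rho^u+e^{-\rho m}\right)}.$$

*Proof.* Assume first that $h\ge2$, and let $T=F=\emptyset$.

(1) *The program.* It contains $\mathbf Kg\leftarrow\mathbf Kg$ and has $m$ rows of $c$ atoms, called *cells*. If $c\le h$, each row is the head of one rule with empty body.

Otherwise, divide each row into $q=\lceil c/(h-1)\rceil\le3c/h$ groups $G_1,\dots,G_q$ of at most $h-1$ cells. Using fresh atoms for each row, add rules with empty bodies and heads $G_j\cup\{o_j\}$ and $\{p_j,\bar p_j\}$, for $j\le q$. The *links* of the row are the sets

$$\{o_j,p_j\}\ \ (j\le q),\qquad \{\bar p_j,p_{j+1}\},\ \{\bar p_j,o_{j+1}\}\ \ (j<q).$$

When $c\le h$ there are no links. In both cases a row uses at most $4c$ atoms and $9c/h$ links.

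Suppose a set has at most one atom in each head of a row and meets all links of that row. Then it has at most one cell of the row. Indeed, a cell of $G_j$ excludes $o_j$, which forces $p_j$, which in turn forces $o_l$ and $p_l$ for all $l>j$.

Conversely, any cell of $G_j$ extends to a set that meets all links of its row and has exactly one atom in each head of the row. Add $o_l$ for $l\ne j$, $\bar p_l$ for $l<j$, and $p_l$ for $l\ge j$.

(2) *The ontologies.* For $S\subseteq\mathsf{KA}$, let $\delta_i(S)$ be the fraction of the cells of row $i$ missing from $S$. Call $S$ *full* if $\sum_i\delta_i(S)\le\rho m$.

Let $A$ contain one uniformly random cell from each row, chosen independently. Let $\sigma$ place the grid of $\mathcal D$ on $w$ uniformly random distinct rows, permuting the columns uniformly and independently in each row.

We use three ontologies. Under each, $\mathsf{OB}_S$ is consistent and entails no atom of $\mathsf{KA}\setminus S$ other than $g$. For $g\notin S$, it entails $g$ exactly when $S$ meets all links and the following condition holds:

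- under $\mathcal O_0$, the set $S$ is full;
- under $\mathcal O_A$, the set $S$ is full or contains $A$;
- under $\mathcal O_\sigma$, the set $S$ is full and meets $\sigma(D)$ for every $D\in\mathcal D$.

These conditions are monotone in $S$, so definite Horn theories realize them.

(3) *The required outputs differ.* By (1), $A$ extends to a set $H_A$ that meets all links and has exactly one atom in each head of each row. Under $\mathcal O_A$ this is a support of $g$ relative to any $X$, so $g$ lies in no unfounded set.

Under $\mathcal O_\sigma$, let $C$ range over the sets $\sigma(D)$ and the links of the $w$ chosen rows. For each such $C$ we have the answer $\mathsf{OB}_{\mathsf{KA}\setminus(C\cup\{g\})}\not\models g$. Relative to $\{g\}$, a selectable set omits $g$, and by (1) and Definition 4.1 it is disjoint from some $C$. These at most $s$ answers therefore form a certificate, and $g\in U^s(T,F)$.

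(4) *Few calls cannot tell the ontologies apart.* A call on $S$ distinguishes $\mathcal O_A$ from $\mathcal O_0$ only if $S$ is not full and contains $A$. For fixed $S$ that is not full, this has probability $\prod_i(1-\delta_i(S))\le e^{-\rho m}$.

A call distinguishes $\mathcal O_\sigma$ from $\mathcal O_0$ only if $S$ is full and misses some $\sigma(D)$. For fixed full $S$ and fixed $D$, Maclaurin's inequality bounds the probability by

$$\binom mu^{-1}\sum_{|I|=u}\prod_{i\in I}\delta_i(S)\le\Big(\frac1m\sum_i\delta_i(S)\Big)^u\le\rho^u .$$

Fix the random choices of an algorithm making at most $Q$ calls and run it on $\mathcal O_0$. Except with probability $Q(|\mathcal D|\rho^u+e^{-\rho m})$, its runs on $\mathcal O_A$ and $\mathcal O_\sigma$ both coincide with this run. A correct algorithm outputs $g$ with probability at most $1/3$ on $\mathcal O_A$ and at least $2/3$ on $\mathcal O_\sigma$. The bound follows.

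(5) *Normal rules.* For $h=1$, start from the construction for $h=2$. Replace each rule $\mathbf Ka,\mathbf Ka'\leftarrow$ by $\mathbf Ka\leftarrow\mathbf{not}\,a'$ and $\mathbf Ka'\leftarrow\mathbf{not}\,a$, and add $(a\wedge a')\supset f$ to all three ontologies. Add the rule $\mathbf Kf\leftarrow\mathbf Kf$ and let $F=\{f\}$.

The set $H_A$ remains a support. Extend the certificate by the answers $\mathsf{OB}_{\{a,a'\}}\models f$ for the chosen rows. In those rows a feasible set then has at most one atom of each former head, so (3) applies. Each chosen row contributes at most $5c\le 9c/h$ answers. Step (4) is unchanged. ∎

For the patterns of Example 2, these ontologies have size polynomial in $n$. Fullness is a threshold condition. Meeting every member of the block pattern means meeting more than $d$ blocks in each column. Such conditions have polynomial-size monotone circuits, which become Horn theories with one auxiliary atom outside $\mathsf{KA}$ per gate.

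Under $\mathcal O_\sigma$, the instances in (5) are normal, hence head-independent in the sense of [11], and every set of atoms is consistent. Nevertheless $Atmost(T,F)$ contains the unfounded atom $g$. The exactness criterion of [11, Proposition 4.2] therefore needs a further hypothesis when $F\neq\emptyset$: here $Atmost(T,F)$ is consistent but not feasible.

We turn to upper bounds, all of which are deterministic. A test on pairs $(X,x)$ is *adequate* if it accepts whenever $x$ has a certificate of at most $s$ answers and rejects whenever $x$ has a support, both relative to $X$. Our tests accept $x\in F$ outright.

**Lemma 4.1.** An unfounded set containing $U^s(T,F)$ can be computed with at most $n^2$ runs of an adequate test.

*Proof.* Start with $X=\mathsf{KA}$ and delete rejected atoms one at a time until all remaining atoms are accepted. The final set is unfounded. While $U^s(T,F)\subseteq X$, each atom of $U^s(T,F)$ keeps its certificate and is not deleted. ∎

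The first test looks ahead at small sets of head atoms. By downward recursion on size, call a set $H$ with $|H|\le s$ *dead* if

1. $H$ is not selectable, or
2. $T\cup H\cup\{x\}$ is not feasible, or
3. $|H|<s$ and $\mathsf{OB}_{T\cup N(H)}\not\models x$, where $N(H)=H\cup\{a\in\mathsf{KA}\setminus H: H\cup\{a\}\text{ is not dead}\}$.

The test accepts if $\emptyset$ is dead. In Example 1 with $s=2$, $X=\{c\}$ and $x=c$, the set $\{a,b\}$ is dead by item 1. Then $\{a\}$ and $\{b\}$, and finally $\emptyset$, are dead by item 3.

**Proposition 4.2.** For $s\ge1$ this test is adequate, so $Q_h(n,s)\le n^2(n+2)(n+1)^s$ for every $h$. The resulting unfounded set contains $\mathsf{KA}\setminus Atmost(T,F)$. For fixed $s$ it is computed in polynomial time if entailment is polynomial.

*Proof.* Let $H^*$ be a support of $x$. We show by downward induction that no $H\subseteq H^*$ is dead. Items 1 and 2 fail for $H$. If $|H|<s$, the induction hypothesis gives $H^*\subseteq N(H)$, so item 3 fails too. Thus the test rejects.

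Now suppose $x$ has a certificate of at most $s$ answers. Let $C_1,\dots,C_t$, with $t\le s$, be the atom sets of the $y$-clauses from Lemma 3.1. We show by downward induction that $H$ is dead whenever it meets at least $|H|$ of these sets. The case $H=\emptyset$ gives acceptance.

Assume items 1 and 2 fail. Pair $H$ with the set of atoms entailed by $\mathsf{OB}_{T\cup H\cup\{x\}}$. This candidate satisfies all valid $z$-clauses, so $H$ misses some $C_j$. In particular $|H|<s$. For $a\in C_j$, the set $H\cup\{a\}$ is dead by induction. For $a\notin E$, it is dead by item 1 or 2. Hence $N(H)\subseteq E\setminus C_j$, and item 3 holds.

Next let $A=Atmost(T,F)$. As long as $X\supseteq\mathsf{KA}\setminus A$, items 1 and 2 give $N(\emptyset)\subseteq A$. So every $x\notin A$ is accepted and is never deleted.

There are at most $(n+1)^s$ sets $H$, and each needs at most $n+2$ calls. Selectability is decided by bipartite matching. ∎

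With short heads, fewer calls suffice. We combine Lemma 3.2 with the recursion of Clegg, Edmonds and Impagliazzo [3] for eliminating wide clauses.

**Proposition 4.3.** If $h\le s$ and $n\ge 2$, then $Q_h(n,s)\le n^{O(k)}$, where $k=\lceil\sqrt{hs\log(2s/h)}\,\rceil$.

*Proof.* Call a partial assignment $\beta$ *covered* if every candidate extending $\beta$ extends a refuted assignment obtained by adding at most $k$ literals to $\beta$. The candidates are known without calls, so this can be decided with $(4n+1)^k(n+2)$ calls.

The procedure $\mathrm{Refute}(\beta,d)$ repeats the following steps.

1. If $\beta$ is covered, accept.
2. If $d>0$ and $\mathrm{Refute}(\beta\cup\{\ell\},d-1)$ accepts for some unassigned literal $\ell$, add $\neg\ell$ to $\beta$. Otherwise reject.

Our test is $\mathrm{Refute}(\emptyset,4k)$. Each invocation has at most $2n+1$ iterations, each with at most $4n$ recursive invocations. So the test makes $n^{O(k)}$ calls. By induction on $d$, acceptance implies that no genuine candidate extends $\beta$. Hence the test rejects if $x$ has a support.

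Suppose $x$ has a certificate of at most $s$ answers, and take $\Phi$ from Lemma 3.2. At most $3hs$ literals occur in $\Phi$. Let $\mu(\beta)$ count the clauses of $\Phi$ that $\beta$ does not satisfy and that have more than $k$ unassigned literals. This number does not increase as $\beta$ grows. Define

$$\theta(d)=d\ \ (d\le k),\qquad \theta(d)=k\,e^{(d-k)k/(3hs)}\ \ (d\ge k).$$

We show by induction on $d$ that $\mathrm{Refute}(\beta,d)$ accepts if $\mu(\beta)\le\theta(d)$. It suffices to show that no iteration rejects.

Suppose $\mu(\beta)=0$. Every candidate extending $\beta$ falsifies a clause of $\Phi$, and that clause has at most $k$ unassigned literals. So $\beta$ is covered.

Suppose $\mu(\beta)>0$, so that $d>0$. Some unassigned literal $\ell$ occurs in at least a fraction $k/(3hs)$ of the counted clauses. Then

$$\mu(\beta\cup\{\ell\})\le\min\{\mu(\beta)-1,\ \mu(\beta)e^{-k/(3hs)}\}\le\theta(d-1).$$

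By induction, step 2 finds a suitable literal.

Since $k\ge h$, we have $\theta(4k)=ke^{k^2/(hs)}\ge 2ks/h\ge s\ge\mu(\emptyset)$. The test is therefore adequate, and Lemma 4.1 applies. ∎

For large $s$ we pool a few candidates at a time. The analysis uses the covering argument of Hunter, Milojević, Sudakov and Tomon [9, Lemma 1.11], which we reproduce for partial assignments.

**Proposition 4.4.** For every $h$ and $2\le s\le2^n$, we have $Q_h(n,s)\le2^{O(\sqrt{n\log s})}$.

*Proof.* Put $r=\lceil\sqrt{n/\log s}\,\rceil$ and $\lambda=(2\cdot9^n)^{-1/r}$. Let $W$ be a nonempty set of candidates. For a clause $D$, let $W_D$ be the set of members of $W$ that falsify it. Call $D$ *heavy* if $|W_D|\ge|W|/s$.

We claim there is a list of $5ns^r$ partial assignments with the following property. Each heavy clause $D$ is falsified by a listed assignment that at least $\lambda|W_D|$ members of $W$ extend.

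Draw $r$ members of $W$ uniformly and independently, and let $\beta$ be the partial assignment on which they all agree. For a heavy $D$, all of them lie in $W_D$ with probability at least $s^{-r}$. Condition on this event, under which $\beta$ falsifies $D$. A fixed partial assignment extended by fewer than $\lambda|W_D|$ members of $W_D$ equals $\beta$ with probability less than $\lambda^r$. There are at most $9^n$ partial assignments, so $\beta$ is suitable for $D$ with conditional probability at least $1/2$.

Thus $5ns^r$ independent trials all fail for $D$ with probability at most $e^{-5n/2}<9^{-n}$. There are at most $9^n$ heavy clauses, which proves the claim. A list can be found from $W$ by exhaustive search, without calls.

The test starts with $W$ equal to the set of all candidates. In each round it checks which listed assignments are refuted and deletes their extensions from $W$. It accepts if $W$ becomes empty within $\lceil2ns/\lambda\rceil$ rounds.

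Genuine candidates are never deleted. If $x$ has a certificate of at most $s$ answers, then in every round some clause from Lemma 3.1 is heavy, so at least a fraction $\lambda/s$ of $W$ is deleted. Initially $|W|\le4^n<e^{2n}$, so the test accepts.

The test makes at most $(n+2)\cdot5ns^r\cdot\lceil2ns/\lambda\rceil=2^{O(\sqrt{n\log s})}$ calls. Lemma 4.1 completes the proof. ∎

We can now state the main result.

**Theorem 4.1.** Fix $0<\varepsilon<1$. Let $n$ be sufficiently large, $h\ge1$, $1\le s\le2^n$ and $\eta=\min(h,s)$.

1. If $\eta s\le n^{1-\varepsilon}$, then $Q_h(n,s)=n^{\Theta(\sqrt{\eta s\log(2s/\eta)})}$.
2. If $\eta s\ge n^{1+\varepsilon}$, then $Q_h(n,s)=2^{\Theta(\sqrt{n\log s})}$.
3. If $s\ge2$ is fixed and $h\ge s$, then $Q_h(n,s)$ is $\Omega((n/\log n)^{s-1})$ and $O(n^{s+3})$.

The implied constants depend only on $\varepsilon$ in items 1 and 2, and only on $s$ in item 3.

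*Proof.* The upper bounds are Propositions 4.2–4.4. For item 1, use Proposition 4.3 if $h\le s$ and Proposition 4.2 otherwise. We prove the lower bounds, writing $Q$ for $Q_h(n,s)$.

(1) We always have $Q\ge n$. To see this, take $T=F=\emptyset$, take $n$ rules $\mathbf Ka\leftarrow\mathbf Ka$, and let $\mathcal O$ be any set $A$ of their atoms. Then $U^1(T,F)=U(T,F)=\mathsf{KA}\setminus A$, so the output determines $A$. This requires $2^Q\ge\frac23\cdot2^n$.

Put $d=\lceil\frac14\log(2s/\eta)\rceil$ and let $c$ be the largest even integer at most $\frac1{12}\sqrt{\eta s/d}$. If $c=0$, then $s$ is bounded by an absolute constant and $Q\ge n$ suffices.

Otherwise take the block pattern, for which $w=cd$ and $u=w/2=\Omega(\sqrt{\eta s\log(2s/\eta)})$. Since $4^d\le4\sqrt{2s/\eta}$,

$$|\mathcal D|+9wc/h\le\tfrac{\sqrt2}{3}s+\tfrac1{16}s\le s.$$

Let $m=\lfloor(n-2)/(4c)\rfloor$ and $\rho=n^{-\varepsilon/2}$. From $wc\le n^{1-\varepsilon}/144$ we get $m\ge wn^\varepsilon$, and so $\rho m\ge w\ln n$. As $|\mathcal D|\le n$, Proposition 4.1 gives $Q\ge n^{\varepsilon u/2}/(6n)$. Together with $Q\ge n$, this yields $Q^3\ge n^{\varepsilon u/2}$.

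(2) Put $\gamma=\min(\varepsilon/8,10^{-5})$ and $d=\lceil\gamma\log s\rceil$. Let $c$ be the largest even integer at most $\frac13\sqrt{n/d}$. Since $d\le\gamma n+1$, we have $c\ge32$. Take the block pattern with $m=w=cd$ and $\rho=1/2$. Then $4mc+2\le n$.

The hypothesis gives $n/h\le sn^{-\varepsilon}$ and $\sqrt n\le s^{1/(1+\varepsilon)}\le s^{1-\varepsilon/2}$. Hence

$$|\mathcal D|+9wc/h\le4\sqrt n\,s^{2\gamma}+n/h\le4s^{1-\varepsilon/4}+sn^{-\varepsilon}\le s.$$

Since $c\ge32$, we have $|\mathcal D|\rho^u\le c4^d2^{-cd/2}\le2^{-cd/4}$. Proposition 4.1 gives $Q\ge2^{cd/4}/6$, and $cd=\Omega(\sqrt{n\log s})$.

(3) Apply Proposition 4.1 to the column pattern with $m=\lfloor(n-2)/(4s)\rfloor$ and $\rho=(s\ln n)/m$. It gives $Q\ge1/(3s\rho^{s-1}+3n^{-s})$. ∎

## 5 DPLL-Based Solvers

Each of our algorithms returns an unfounded set, so a DPLL-based solver may add its output to $F$ without losing a model. In particular, the operator of Proposition 4.2 can replace the approximation in the solver of [11], and it finds at least the same atoms at every dependable partition.

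The lower bound cannot be avoided by adopting another notion of unfoundedness, or by replacing propagation with search.

**Proposition 5.1.** Under the hypotheses of Proposition 4.1, its bound also holds for any algorithm that accesses the ontology only through calls and, with probability at least $2/3$, does either of the following.

1. It outputs a superset of $U^s(T,F)$ containing no atom that is true in an MKNF model extending $(T,F)$.
2. It decides whether a given partition extends to an MKNF model. This holds even under the promise that, if there is no such model, some $s$ answers imply that there is none.

*Proof.* We use the instances from Proposition 4.1. Under $\mathcal O_A$, let $M$ be the set of first-order models of $\mathsf{OB}_{H_A}$. Its true **K**-atoms are $H_A\cup\{g\}$, so it satisfies the rules.

Let $M'\supseteq M$ satisfy the ontology and the rules, with **not** evaluated in $M$. The true **K**-atoms of $M'$ lie in $H_A\cup\{g\}$, so the rules force them to include all of $H_A$. Hence $M'=M$. Thus $M$ is an MKNF model extending $(\{g\},F)$.

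Under $\mathcal O_\sigma$, and under any ontology giving the answers of its certificate, $\{g\}$ is unfounded with respect to $(\emptyset,F)$. So no MKNF model extends $(\{g\},F)$.

An algorithm of the first kind run on $(\emptyset,F)$, or of the second kind run on $(\{g\},F)$, therefore distinguishes $\mathcal O_A$ from $\mathcal O_\sigma$. Step (4) of that proof applies. ∎

With the parameters from item 2 of Theorem 4.1, such a solver needs $2^{\Omega(\sqrt{n\log n})}$ calls even on normal knowledge bases whose negative instances have refutations of $n^2$ answers.

## 6 Related Work

The closest work is that of Killen and You [11], which builds on Ji et al. [10]. It gives one polynomial approximation and shows that the exact problem is coNP-hard. We study the levels between these two and bound the number of calls from both sides.

Liu and You [15] and Killen and You [12] strengthen propagation for normal knowledge bases within approximation fixpoint theory, and [12] suggests lookahead as a further refinement. Kinahan et al. [13] develop conflict-driven solving. Their positive and negative entailment nogoods are close relatives of our valid clauses. We know of no earlier bounds on the calls needed to find unfounded sets in terms of certificate size.

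Cuenca Grau and Motik [4] prove query lower bounds for reasoning with a hidden ontology. Hadarean et al. [7] exhibit instances whose DPLL(T) refutations need exponentially many theory lemmas. In our hard instances a short certificate exists, and the cost lies in finding any certificate.

Gupta and Manoj [6] prove a query lower bound for finding a shortest certificate of a monotone function at a given input. Hellerstein et al. [8] obtain $2^{\tilde\Theta(\sqrt n)}$ bounds for properly learning DNF from equivalence queries. Both concern different tasks, but hiding a small object behind a threshold is a familiar device in that literature.

Several of our tools are borrowed. The block pattern is a standard Turán-type covering design. Lemma 3.2 is a matroid form of Tarsi's lemma [1]. The recursion in Proposition 4.3 comes from [3] and also underlies the size–width relation for resolution [2]. The sampling argument in Proposition 4.4 is that of [9].

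## 7 Conclusion

We have measured how many entailment calls it takes to find the unfounded atoms that $s$ answers can verify. For fixed $s$ the number is polynomial, and its degree depends on head size, ranging from order $\sqrt{s\log s}$ for normal rules to $s+O(1)$ for unrestricted heads. Once $\min(h,s)\cdot s\ge n^{1+\varepsilon}$, with $s\le2^n$, it is $2^{\Theta(\sqrt{n\log s})}$.

Theorem 4.1 does not cover the range where $\min(h,s)\cdot s$ is $n^{1+o(1)}$. The exact degree for fixed $s$ also remains open.
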